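# The Price of Interpretable Model Drift Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model drifts, its user wants to know which features are involved. Panda et al. introduced a feature-wise test for this purpose, TRIPODD, and showed that its power tends to one. We determine how many samples the task requires. Consider a fixed model with $d$ features, a loss in $[0,1]$ and a fixed error level. The risk changes by at least $\Delta$, net of its change when all features are masked. Each alarm must come with a list of at most $b$ features, at least one of which has drifted. For $\Delta\le c/b$, with $c$ a small constant, the minimax window size is

$$\Theta\left(\frac1{\Delta^2}+\frac d{b\Delta}+\frac d{b^2\Delta^2\log d}\right).$$

For sufficiently small drifts, naming one feature therefore costs a factor of order $d/\log d$ over plain detection, and the overhead is bounded exactly when $b\gtrsim\sqrt{d/\log d}$. Our detector learns its attribution rule from the data. Naming one feature from per-sample Shapley values, or from any other single fixed linear, efficient, null-player rule, takes $\Omega(d/\Delta^2)$ samples. TRIPODD with its exact statistic can take $\Omega(d^3/\Delta^2)$.

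## 1 Introduction

A change of $\Delta$ in the risk of a model can be detected from $O(1/\Delta^2)$ samples, whatever the number of features. Such an alarm does not say where to look. Panda, Srinivas, Balasubramanian and Sinha [1] call a feature drifted if its contribution to the risk has changed in the presence of some subset of the other features. Their method, TRIPODD, raises an alarm only when it can name such a feature. In their experiments, this requirement did not harm detection.

Their guarantee is asymptotic. It leaves open how long a window must be, and whether a different test could use a much shorter one. We answer both questions in the worst case, up to constant factors. We also let the detector hedge by returning a short list. Table 1 shows the case of a single feature.

**Table 1.** Worst-case window sizes for $\Delta\le c/\log d$, large $d$ and a fixed error level.

| Method | Names a feature | Order of window size |
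|---|:-:|:-:|
| Comparison of risks | × | $1/\Delta^2$ |
| Exact TRIPODD statistic [1] | ✓ | $d^3/\Delta^2$ |
| Best fixed attribution rule (Shapley) | ✓ | $d/\Delta^2$ |
| **LODE (this paper), optimal among all detectors** | ✓ | $d/(\Delta^2\log d)$ |

Our contributions are as follows.

- We prove a lower bound for every detector that returns $b$ features, for $\Delta\le c/b$. It holds even for linear models (Theorem 5.1).
- We match it with LODE (Learned Orderings for Drift Explanation; Theorem 4.5). The main tool is a way to learn a distribution over feature orderings that decorrelates the attributions, up to a logarithmic factor (Lemma 4.4).
- We show that, for $b=1$ and small drifts, every fixed attribution rule loses a factor $\log d$ (Theorem 5.2).
- We construct a network with four hidden units on which TRIPODD needs a window cubic in $d$ (Theorem 5.3).

## 2 Related Work

**Interpretability in Drift Detection:** Kulinski et al. [2] localize shifts in the covariates. Zhang et al. [3] and Feng et al. [4] decompose a change in performance among distributions or variables. Ouerfelli et al. [5] test which of two given blocks of coordinates changed. These works use other notions of a responsible feature, and we keep that of [1]. Reporting a set that contains at least one true signal is standard in genetic fine-mapping [6]. We know of no earlier work that determines the trade-off between list size and window size for model drift.

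**Estimation of Attributions:** The closest quantitative result is due to Karakulev and Singh [7]. They show that the Shapley vector of a game bounded by one has Euclidean norm at most $\pi$. They deduce an $\ell_1$ sampling error of order $\sqrt{d/n}$ and obtain minimax rates for estimating global importance. Applied to drift, their inequality gives a window of $O(d/\Delta^2)$ for naming one feature. We show that this is the limit of all fixed rules, and that a learned rule passes it.

**Tools:** Our rules are random-order values in the sense of Weber [8], analyzed through the Lovász extension [9]. Naming one member of a hidden set by correlating an output with random inputs is the idea behind Tardos's fingerprinting codes [10]. Our potential function is inspired by Christiano's log-determinant regularizer [11] and the barrier method of Batson, Spielman and Srivastava [12]. Our product scores are betting martingales, as in [13].

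## 3 Background and Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$ with $d\ge2$. Logarithms are natural, and $a(S)=\sum_{k\in S}a_k$ for a vector $a$. The vector $x\odot S$ is $x$ with the coordinates outside $S$ set to zero. We fix an error level $\alpha\in(0,1/4]$ and put $\beta=\alpha/6$. Unspecified constants depend only on $\alpha$.

A model $h$ and a loss $L$ with values in $[0,1]$ are fixed and known. We observe two independent windows, each of $n$ i.i.d. points, from unknown laws $p$ and $q$. Following [1], let $\mathcal R_p^S=\mathbb E_p\,L(h(x\odot S),y)$. A *game* is a real function on the subsets of $[d]$. It *ignores* $k$ if adding $k$ to a set never changes its value.

**Definition 3.1 (Drifted Features).** The drift game is $g(S)=\mathcal R_q^S-\mathcal R_p^S$. The set $T$ of drifted features consists of those that $g$ does not ignore. The size of the drift is $r=g([d])-g(\emptyset)$.

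Thus $k\in T$ exactly when the null hypothesis of [1] for feature $k$ is false. The term $g(\emptyset)$ depends only on the label marginals. When these agree, $r$ is simply the change in the model's risk.

**Definition 3.2 (Valid Detector).** A $b$-detector is a possibly randomized procedure that returns $G\subseteq[d]$ with $|G|\le b$, where $G=\emptyset$ means no alarm. It is *valid at $\Delta$* if

1. $\mathbb P(G\ne\emptyset,\ G\cap T=\emptyset)\le\alpha$ for all $p,q$, and
2. $\mathbb P(G=\emptyset)\le\alpha$ whenever $|r|\ge\Delta$.

Let $n^*(d,b,\Delta)$ be the least $n$ for which every pair $(h,L)$ admits a valid $b$-detector.

A feature-wise test with family-wise error $\alpha$ and power $1-\alpha$ gives a valid 1-detector, by keeping one flagged feature. Our lower bound therefore covers all such tests.

Pairing the $i$th points $(x_i,y_i)\sim p$ and $(x_i',y_i')\sim q$ gives the *sample game*

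$$f_i(S)=L(h(x_i'\odot S),y_i')-L(h(x_i\odot S),y_i).$$

These games are i.i.d., take values in $[-1,1]$ and have mean $g$. Finally, we write

$$N=\frac1{\Delta^2}+\frac d{b\Delta}+\frac d{b^2\Delta^2\log d}.$$

## 4 LODE: Methodology

We define a family of attribution rules, show how to learn a good one, and then give the detector. All proofs are in the Appendix.

### 4.1 Attribution Framework

**Definition 4.1 (Attribution Rule).** An attribution rule is a linear map $\phi$ from games to $\mathbb R^d$ such that $\sum_k\phi_k(f)=f([d])-f(\emptyset)$, and $\phi_k(f)=0$ whenever $f$ ignores $k$.

For any rule, the mean of $\phi(f_i)$ is supported on $T$ and sums to $r$. What distinguishes rules is their noise. Among $d$ independent Gaussian scores, a shift of order $1/\sqrt{\log d}$ standard deviations already changes which scores come out on top. Strongly correlated scores offer no such gain. We therefore want to control the correlations.

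**Definition 4.2 (Correlated-Order Value).** Let $P$ be positive semidefinite with unit diagonal, and let $\lambda=\log(2d)$. Put

$$z=\xi+\lambda^{-1/2}P^{1/2}\Gamma,$$

where $\Gamma\sim\mathcal N(0,I_d)$ and, independently, the $\xi_k$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. With $S_k=\{l:z_l>z_k\}$, define

$$\phi^P_k(f)=\mathbb E\,[f(S_k\cup\{k\})-f(S_k)].$$

Each $\phi^P$ is an attribution rule, and $\phi^I$ is the Shapley value. The next lemma shows that $P$ selects directions in which the attributions of every bounded game are small.

**Lemma 4.3 (Steering).** *If $|f|\le1$, then $\|\phi^P(f)\|_2\le12\pi$ and $\phi^P(f)^\top P\,\phi^P(f)\le144\lambda$. In particular, $w=\phi^P(f)/40$ satisfies*

$$\|w\|_2\le1,\qquad w^\top Pw\le\lambda/2.\tag{1}$$

### 4.2 Methodology

**Learning the Rule.** For $A\succeq0$, define

$$\Phi(A)=\min\{\operatorname{tr}D-\log\det(D-A):\ D\text{ diagonal},\ D\succ A\},$$

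and let $D(A)$ be the minimizer. Starting from $A_0=0$, process $d$ pilot games by setting

$$P_t=(D(A_{t-1})-A_{t-1})^{-1},\qquad u_t=\phi^{P_t}(f_t)/40,\qquad A_t=A_{t-1}+u_tu_t^\top/\lambda .$$

The output is the rule $\bar\phi=\frac1d\sum_{t=1}^d\phi^{P_t}$ and the weights $\nu_k=D(A_d)_{kk}/d$.

**Lemma 4.4 (Decorrelation).** *The procedure is well defined, $\nu_k\ge1/d$, and $\sum_k\nu_k\le4$. Let $w=\bar\phi(f)/40$ for a fresh sample game $f$, and let $\Lambda=2\log(2d^2/\beta)$. Then $\|w\|_2\le1$, and with probability at least $1-\beta$ over the pilot,*

$$\mathbb E[ww^\top\mid\text{pilot}]\preceq\Lambda\operatorname{diag}(\nu).\tag{2}$$

For a general random vector in the unit ball, (2) can require $\Lambda$ of order $d$.

**Algorithm 1 (LODE).** Let $m=\lceil C_0N\rceil$, $\tau^2=(\log d)/20$ and $\eta=\min\{1/(2d),\ \tau/\sqrt{md}\}$. Steps 1–4 use disjoint sample games.

1. Average $f_i([d])-f_i(\emptyset)$ over $m$ games to get $\hat r$. If $|\hat r|<3\Delta/4$, return $\emptyset$. If $\hat r<0$, negate all later games.
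2. Learn $\bar\phi$ and $\nu$ from $d$ games. From now on, write $w_i=\bar\phi(f_i)/40$.
3. On $m$ games, let $\hat\mu_k$ and $\hat v_k$ be the averages of $w_{ik}$ and $w_{ik}^2$. Set $\omega_k=\nu_k+\hat v_k$ and $\theta_k=\eta/\omega_k$.
4. On $m$ further games, compute
$$W_k=\omega_k+m\hat\mu_k^2+\omega_k\prod_i(1+\theta_kw_{ik}).$$
5. Draw $b$ features independently with probabilities proportional to $W_k$, and return them.

### 4.3 Guarantees of the Detector

**Theorem 4.5 (Upper Bound).** *There is a constant $C_0$ such that LODE is valid at $\Delta$ for all $(h,L)$, all $1\le b\le d$ and all $0<\Delta\le1/b$. Its window size is $3m+d=O(N)$.*

## 5 Lower Bounds and Examples

### 5.1 Arbitrary Detectors

**Theorem 5.1 (Optimal Window Size).** *There is a constant $c>0$ such that, for $1\le b\le d$ and $0<\Delta\le c/b$,*

$$n^*(d,b,\Delta)=\Theta(N).$$

*The lower bound holds even for linear models with the loss $\min\{|\hat y-y|,1\}$, and even if $h$ is Bayes optimal under $p$.*

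### 5.2 Fixed Attribution Rules

A *$\phi$-detector* knows $h$ and $L$, but sees the data only through $\phi(f_1),\dots,\phi(f_n)$. It may process these vectors in any way.

**Theorem 5.2 (Limit of Fixed Rules).** *Let $d\ge16$, $b=1$ and $0<\Delta\le1/12$. For every attribution rule $\phi$, there is a pair $(h,L)$ on which every valid $\phi$-detector needs $n=\Omega(d/\Delta^2)$. For the Shapley value, $n=O(d/\Delta^2)$ suffices for all $(h,L)$.*

### 5.3 TRIPODD

Let $d^k=\max_S|g(S\cup\{k\})-g(S)|$, and let $\hat d^k$ be its empirical version. TRIPODD flags $k$ when $\hat d^k$ exceeds a threshold. The appendix of [1] proves that

$$\mathbb P(|\hat d^k-d^k|>\varepsilon)\le2^{d+3}e^{-n\varepsilon^2/8}.$$

Telescoping gives $\max_kd^k\ge|r|/d$. The fixed threshold $\Delta/(2d)$ therefore works with $n=O(d^3/\Delta^2)$. Calibration by resampling does not improve this order.

**Theorem 5.3 (A Cubic Example).** *Let $d=2s\ge4$ and $0<\Delta\le1$. There are a ReLU network with four hidden units and laws $p,q$, with risk zero under $p$ and $r=\Delta$, such that the following holds. Compute each $\hat d^k$ exactly. Let its threshold be either fixed or a quantile of its values on windows resampled from the pooled data, with or without replacement. If*

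$$n\le\frac{s(s-1)^2}{64\Delta^2},$$

*then the alarm probability under $(p,q)$ exceeds that under $(p,p)$ by at most $48/d$.*

## 6 Discussion and Analysis

**Effect of List Size.** For $\Delta\le c/(b\log d)$, the ratio of $n^*$ to the plain detection window is $\Theta(1+d/(b^2\log d))$. Doubling the list saves about a factor of four until $b$ reaches order $\sqrt{d/\log d}$.

**Effect of Drift Size.** For $b=1$, the gain over Shapley values has order $\min\{1/\Delta,\log d\}$. For larger drifts, the obstacle is that some features have not yet appeared in the window.

**Number of Model Evaluations.** Each $\phi^P(f)$ can be replaced by an average over $O(d^2\log(nd))$ sampled orderings without affecting Theorem 4.5 (Section 8.3). LODE then evaluates $h$ a number of times polynomial in $n$ and $d$.

## 7 Conclusions

For $\Delta\le c/b$, we have determined the window needed to attach a list of $b$ features to a drift alarm. For one feature and small drifts, the dependence on dimension falls from $d^3$ to $d/\log d$, and no further. These are worst-case results for one pair of windows, so they do not conflict with the experiments in [1]. Our constants are large, and we have not tested LODE empirically. The range $\Delta>c/b$ and the sharp dependence on $\alpha$ remain open.

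## 8 Appendix

### 8.1 Proof of Lemma 4.3

Write $\phi=\phi^P(f)$, and consider the Lovász extension

$$F(z)=\int_{\mathbb R}\big[f(\{k:z_k\ge t\})-f(\{k:0\ge t\})\big]\,dt .$$

It is Lipschitz and satisfies $|F(z)|\le4\|z\|_\infty$. Almost surely the coordinates of $z$ are distinct, and then $\partial_kF(z)=f(S_k\cup\{k\})-f(S_k)$. Hence $\mathbb E\nabla F(z)=\phi$.

For standard Gaussians $Z_k$ with any correlations, Jensen's inequality gives

$$\mathbb E\max_kZ_k^2\le4\log\sum_k\mathbb Ee^{Z_k^2/4}=4\log(\sqrt2\,d)\le4\lambda.$$

So $\mathbb E\|z\|_\infty^2\le(1+2)^2$ and $\mathbb EF^2\le144$.

The density of $\xi_k$ vanishes at $\pm1$ and has logarithmic derivative $-\pi\tan(\pi t/2)$. Integrating by parts in $\xi_k$ and in $\Gamma$ yields

$$\mathbb E[F\tan(\pi\xi_k/2)]=\phi_k/\pi,\qquad \mathbb E[F\,\Gamma]=\lambda^{-1/2}P^{1/2}\phi .$$

The $2d$ variables $\tan(\pi\xi_k/2)$ and $\Gamma_k$ are orthonormal. Bessel's inequality now gives

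$$\|\phi\|_2^2/\pi^2+\phi^\top P\phi/\lambda\le144.\qquad\blacksquare$$

### 8.2 Proof of Lemma 4.4

**The potential.** Hadamard's inequality and $\log x\le x/2$ give

$$\operatorname{tr}D-\log\det(D-A)\ge\sum_k(D_{kk}-\log D_{kk})\ge\tfrac12\operatorname{tr}D.\tag{3}$$

The objective is also strictly convex and diverges at the boundary of its domain. So it has a unique minimizer. Stationarity says that $(D(A)-A)^{-1}$ has unit diagonal, so each $P_t$ is admissible in Definition 4.2. Since $M_{kk}(M^{-1})_{kk}\ge1$ for $M\succ0$, we also have $D(A)\succeq I$. Hence $\nu_k\ge1/d$.

Let $D=D(A_{t-1})$. By (1), $u_t^\top P_tu_t/\lambda\le1/2$. Thus $D\succ A_t$, and

$$\det(D-A_t)=(1-u_t^\top P_tu_t/\lambda)\det(D-A_{t-1})\ge\tfrac12\det(D-A_{t-1}).$$

It follows that $\Phi(A_t)\le\Phi(A_{t-1})+\log2$. As $\Phi(0)=d$, (3) gives $\operatorname{tr}D(A_d)\le2d(1+\log2)\le4d$. The bound $\|w\|_2\le1$ follows from (1) by convexity.

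**From the pilot to fresh games.** We use the following consequence of Lieb's theorem [14, Corollary 3.3]. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).$$

Let $X_t=u_tu_t^\top$ and $\Sigma_t=\mathbb E_{t-1}X_t$, where $\mathbb E_{t-1}$ conditions on the earlier pilot games. Since $0\preceq X_t\preceq I$, we have $e^{-X_t}\preceq I-X_t/2$. Therefore

$$\log\mathbb E_{t-1}e^{-X_t}\preceq\mathbb E_{t-1}e^{-X_t}-I\preceq-\Sigma_t/2.$$

So $\operatorname{tr}\exp\sum_{j\le t}(\Sigma_j/2-X_j)$ is a supermartingale starting at $d$. By Markov's inequality, with probability at least $1-\beta$,

$$\tfrac12\sum_{t=1}^d\Sigma_t\preceq\lambda A_d+\log(d/\beta)I\preceq\tfrac\Lambda2D(A_d).$$

Finally, $\mathbb E[ww^\top\mid\text{pilot}]\preceq\frac1d\sum_t\Sigma_t$ by convexity. This proves (2). $\blacksquare$

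### 8.3 Proof of Theorem 4.5

Put $\delta=\Delta/80$, $K=11/\beta$ and $\gamma=\beta/(8\Lambda\tau^2e^{2\tau^2})$. For $C_0$ large enough,

$$m\ge\frac{64}{\beta\Delta^2},\qquad m\ge\frac{4d}\beta,\qquad m\eta\delta\ge\frac{4K}b,\qquad m\gamma^2\delta^2\ge\frac{4\Lambda K}{\beta b}.\tag{4}$$

The first two hold because $N\ge1/\Delta^2$ and $N\ge d/(b\Delta)\ge d$. For the third,

$$m\eta=\min\Big\{\frac m{2d},\ \tau\sqrt{\frac md}\Big\}\ge\frac{\min\{C_0/2,\ \sqrt{C_0/20}\}}{b\Delta}.$$

For the fourth, $m\Delta^2\ge C_0(1+d/(b^2\log d))\ge(2C_0/b)\sqrt{d/\log d}$, whereas $\Lambda/\gamma^2=O(d^{1/5}\log^5d)$.

**The alarm.** By Chebyshev's inequality, $|\hat r-r|\le\Delta/4$ except with probability $\beta$. This proves the power condition. On the same event, an alarm implies $r\ge\Delta/2$ after the sign correction. Condition on such an outcome of Step 1 and on a pilot satisfying (2).

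Let $\mu=\mathbb Ew_i$ and $v_k=\mathbb Ew_{ik}^2$. Then $\mu$ is supported on $T$, $\sum_k\mu_k\ge\delta$ and $\sum_kv_k\le1$. Since $\omega_k\ge1/d$, we also have

$$\sum_k\omega_k\le5,\qquad\theta_k\le\tfrac12,\qquad m\theta_k^2\omega_k\le\tau^2.\tag{5}$$

In particular, all the weights $W_k$ are positive.

**Weight outside $T$.** For $k\notin T$, the product in Step 4 has conditional mean one, and $\mathbb E\,m\hat\mu_k^2=v_k$. Hence $\mathbb EW(T^c)\le11$. Given $W$, all $b$ draws miss $T$ with probability

$$\Big(\frac{W(T^c)}{W(T^c)+W(T)}\Big)^{b}\le\frac{W(T^c)}{b\,W(T)}.$$

The event that the list misses $T$ while $W(T)\ge K/b$ therefore has probability at most $11/K=\beta$. It remains to show that $W(T)\ge K/b$ except with probability $2\beta$.

**Case 1: some $\mu_k\ge\gamma\delta$.** Then $k\in T$, and $m\mu_k^2\ge4\Lambda K/(\beta b)$ by (4). If $v_k\ge\beta m\mu_k^2/4$, then (2) gives $W_k\ge\nu_k\ge v_k/\Lambda\ge K/b$. Otherwise, Chebyshev's inequality gives $\hat\mu_k\ge\mu_k/2$ except with probability $\beta$. On that event, $W_k\ge m\mu_k^2/4\ge K/b$.

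**Case 2: all $\mu_k<\gamma\delta$.** Let

$$H=\{k:\mu_k>0,\ v_k\le2\omega_k\}\subseteq T.$$

The event $v_k>2\omega_k$ requires both $v_k>2/d$ and $\hat v_k<v_k/2$. As $\operatorname{Var}\hat v_k\le v_k/m$, its probability is at most $2d/m\le\beta/2$. Markov's inequality applied to $\sum_{k\notin H}\mu_k^+$ shows that $\mu(H)\ge\frac12\sum_k\mu_k^+\ge\delta/2$ except with probability $\beta$. Condition on such an outcome of Step 3.

For $k\in H$, put $\vartheta_k=\theta_k/(1+\theta_k\mu_k)\le\theta_k$, and define

$$Y_k=\prod_i\frac{1+\theta_kw_{ik}}{1+\theta_k\mu_k}=\prod_i\big(1+\vartheta_k(w_{ik}-\mu_k)\big),\qquad Z=\sum_{k\in H}\mu_kY_k .$$

Let $V$ be the covariance matrix of $w_i$ restricted to $H$. Then $\mathbb EZ=\mu(H)$ and $\mathbb EY_kY_l=(1+\vartheta_k\vartheta_lV_{kl})^m$. Summing a geometric series gives $\operatorname{Var}Z=\operatorname{tr}(VQ)$, where

$$Q_{kl}=\mu_k\mu_l\vartheta_k\vartheta_l\sum_{j=0}^{m-1}(1+\vartheta_k\vartheta_lV_{kl})^j .$$

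The Schur product theorem shows that $Q\succeq0$. By (2), $V\preceq\Lambda\operatorname{diag}(\omega_k)_{k\in H}$. Using (5) and $v_k\le2\omega_k$, we obtain

$$\operatorname{Var}Z\le\Lambda\sum_{k\in H}\omega_kQ_{kk}\le\Lambda\sum_{k\in H}\mu_k^2\,m\theta_k^2\omega_k\,e^{m\theta_k^2v_k}\le\Lambda\tau^2e^{2\tau^2}\gamma\delta\,\mu(H)\le\frac\beta4\,\mu(H)^2 .$$

So $Z\ge\mu(H)/2\ge\delta/4$ except with probability $\beta$. On that event, Bernoulli's inequality and (4) give

$$W(T)\ge\sum_{k\in H}\omega_k(1+\theta_k\mu_k)^mY_k\ge m\eta Z\ge K/b .$$

Including Step 1 and the pilot, the total error probability is at most $5\beta\le\alpha$. $\blacksquare$

**Sampled orderings.** Fix $P$ and $f$, and let $\hat\phi$ estimate $\phi=\phi^P(f)$ from $M$ independent orderings. Always $\|\hat\phi-\phi\|_1\le4d$. By Hoeffding's inequality, $\|\hat\phi-\phi\|_1>1$ has probability at most $\epsilon=2de^{-M/(8d^2)}$.

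Let $E$ be the union of this event and an independent event of probability $4d\epsilon$. Define $\phi^*=\hat\phi$ off $E$ and $\phi^*=\mathbb E[\hat\phi\mid E]$ on $E$. Then $\phi^*$ is unbiased and $\|\phi^*-\phi\|_1\le2$. By Lemma 4.3, $\phi^*/40$ still satisfies (1).

The proofs above use only unbiasedness and (1), so they apply to $\phi^*$. Moreover, $\mathbb P(\phi^*\ne\hat\phi)\le5d\epsilon$. There are $O(nd)$ calls, so $M=O(d^2\log(nd))$ makes the two runs agree except with probability $\beta$. The total error is at most $6\beta=\alpha$.

### 8.4 Proof of Theorem 5.1

Theorem 4.5 gives the upper bound. We bound $n$ below by each term of $N$, using the loss $\min\{|\hat y-y|,1\}$.

**First term.** Take $h(x)=x_1$ and $y=0$. Let $x_1$ be Bernoulli$(1/2)$ under $p$, and either Bernoulli$(1/2)$ or Bernoulli$(1/2+\Delta)$ under $q$. The alarm probabilities in the two cases must differ by at least $1/2$. The Kullback–Leibler divergence is at most $4n\Delta^2$, so Pinsker's inequality gives $n\ge1/(8\Delta^2)$.

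Put $B=12b$. If $d<B$, then $N=O(1/\Delta^2)$ and this suffices. Otherwise, let $s=\lfloor d/B\rfloor\ge d/(2B)$ and $d'=sB$. Features beyond $d'$ will be zero. When $|r|\ge\Delta$, a valid detector must hit $T$ with probability at least $1-2\alpha\ge1/2$.

**Second term.** Let $a=\Delta/s$, so that $ad'=B\Delta\le1$ for small $c$. Take $h(x)=\sum_kx_k$ and $y=1$, and draw $T$ uniformly among the $s$-subsets of $[d']$.

- Under $p$, let $x=a\mathbf 1_{[d']}$.
- Under $q$, let $x=e_k$ with probability $a$ for each $k\in[d']\setminus T$, and $x=0$ otherwise.

Then $g(S)=a|S\cap T|$. So the drifted set is $T$, and $r=\Delta$.

Given the data, $T$ is uniform among the $s$-subsets of $[d']$ that avoid the features seen in the second window. Suppose $n\le1/(8a)$. By Markov's inequality, at most $d'/2$ features are seen with probability at least $3/4$. In that case, each feature has posterior probability at most $2/B$ of lying in $T$. Any list then succeeds with overall probability at most $1/4+2b/B<1/2$. Hence $n>s/(8\Delta)=\Omega(d/(b\Delta))$.

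**Third term.** Let $\Psi(t)=\mathbb E\min\{|t+Z|,1\}$, where $Z$ is standard normal with density $\varphi$. Its derivative

$$\Psi'(t)=\int_0^1[\varphi(u-t)-\varphi(u+t)]\,du$$

is at least an absolute constant $c_0>0$ on $[1,2]$. Assume $\Delta\le c_0$, and now let $a=\Delta\sqrt{d'}/(2c_0s)$.

Split $[d']$ into $s$ blocks of size $B$. Form $T$ by choosing one feature from each block, uniformly and independently. Take $h(x)=2\sum_kx_k/\sqrt{d'}$. Draw $z\sim\mathcal N(0,I_{d'})$ and set $y=h(z)/2-1$. Let $x=z$ under $p$, and $x=z+a\mathbf 1_T$ under $q$.

For every $S$, the variable $h(z\odot S)-h(z)/2=\sum_k\pm z_k/\sqrt{d'}$ is standard normal. Therefore

$$g(S)=\Psi\Big(1+\frac{\Delta\,|S\cap T|}{c_0s}\Big)-\Psi(1).$$

The drifted set is $T$, and $r\ge\Delta$.

Under $q$, the label is a function of $x$ that does not depend on $T$. Hence $U=n^{-1/2}\sum_ix_i'\sim\mathcal N(\sigma\mathbf 1_T,I_{d'})$ is sufficient, where $\sigma=a\sqrt n$. The posterior satisfies

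$$\mathbb P(k\in T\mid U)=\frac{e^{\sigma U_k}}{\sum_{l\text{ in the block of }k}e^{\sigma U_l}}\le\frac{e^{2\sigma\|U\|_\infty}}B .$$

Let $\rho=\sqrt{2\log(8d)}$. With probability at least $3/4$, $\|U\|_\infty\le\sigma+\rho$. If $\sigma\le1/(4\rho)$, every posterior probability is then at most $e/B$. Any list succeeds with overall probability at most $1/4+e/12<1/2$. Hence $\sigma>1/(4\rho)$, which means

$$n>\frac{c_0^2\,s}{8B\Delta^2\log(8d)}=\Omega\Big(\frac d{b^2\Delta^2\log d}\Big).$$

**Bayes optimality.** In each construction, let $p^\circ$ be the law of $(x,h(x))$ with $x\sim p$. Replace $p$ and $q$ by $(p+p^\circ)/2$ and $(q+p^\circ)/2$. This halves $g$. Since $p^\circ$ is known, the new windows can be simulated from the old ones, so the bounds persist up to constants.

Under the new reference law, $y=h(x)$ with conditional probability at least $1/2$. The loss is a metric, so the triangle inequality shows that $h(x)$ minimizes the conditional risk. $\blacksquare$

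### 8.5 Proof of Theorem 5.2

**A game with large attributions.** Definition 4.1 forces $\phi$ to map the game $S\mapsto\mathbf 1\{k\in S\}$ to $e_k$. For uniform $\sigma\in\{\pm1\}^d$, let

$$f_\sigma(S)=\operatorname{Im}\prod_{k\in S}\big(1+\mathrm i\,\sigma_k/\sqrt d\big).$$

Then $|f_\sigma|\le\sqrt e$ and $\mathbb E[\sigma_kf_\sigma(S)]=\mathbf 1\{k\in S\}/\sqrt d$. By linearity, $\mathbb E\langle\sigma,\phi(f_\sigma)\rangle=\sqrt d$. Fix $\sigma$ with $\|\phi(f_\sigma)\|_1\ge\sqrt d$, and put

$$f_0(S)=\tfrac14\big(f_\sigma(S)-f_\sigma([d])\,\mathbf 1\{1\in S\}\big),\qquad u=\phi(f_0).$$

We have $|f_0|\le1$, $f_0(\emptyset)=0$, $\sum_ku_k=0$ and $\|u\|_1\ge(\sqrt d-\sqrt e)/4\ge\sqrt d/8$. The positive and negative parts $u^\pm$ therefore have the same total $\varrho\ge\sqrt d/16$.

**Two drifts with similar attributions.** Let $\varepsilon=2\Delta/\varrho\le32\Delta/\sqrt d\le2/3$. Under hypothesis $\pm$, draw a sign $\zeta$ with mean $\pm\varepsilon$, and let the sample game be

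$$F_{\pm,\zeta}(S)=\frac{\zeta\mp\varepsilon}4f_0(S)+\frac\Delta\varrho\,u^\pm(S).$$

These four games vanish at $\emptyset$ and are bounded by $1/2$. To realize them, number them $F_1,\dots,F_4$ and define $h(t\mathbf 1_S)=1/2+F_t(S)$. Take $y=0$ and the loss $\min\{|\hat y-y|,1\}$. Let $x=0$ under $p$, and $x=t\mathbf 1_{[d]}$ with the appropriate random $t$ under $q$.

Both hypotheses have $r=\Delta$. Their drifted sets are the disjoint supports of $u^+$ and $u^-$. Yet

$$\phi(F_{\pm,\zeta})=\frac\zeta4u+\frac\Delta{2\varrho}(u^++u^-)$$

depends only on $\zeta$. A valid detector names a feature in the support of $u^+$ with probability at least $1/2$ under $+$, and at most $1/4$ under $-$. The divergence between the two laws of $\zeta$ is $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le6\varepsilon^2$. Pinsker's inequality gives $n\ge1/(48\varepsilon^2)=\Omega(d/\Delta^2)$.

**The Shapley value.** This part uses the $\ell_1$ estimate of [7]. Let $\delta=\Delta/80$ and $m=\lceil d/(\beta^4\delta^2)\rceil$. Run Step 1 of LODE, which needs only the sums of the attributions. Let $\hat\mu$ average $\phi^I(f_i)/40$ over $m$ new games, and let $\mu$ be its mean. Then $\mathbb E\|\hat\mu-\mu\|_1\le\sqrt{d/m}\le\beta^2\delta$, so $\|\hat\mu-\mu\|_1\le\beta\delta$ except with probability $\beta$.

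If Step 1 was accurate, then $\sum_k\mu_k\ge\delta$. A draw proportional to $|\hat\mu_k|$ then misses $T$ with probability at most $\beta/(1-\beta)$. The total error is at most $4\beta\le\alpha$. $\blacksquare$

### 8.6 Proof of Theorem 5.3

Write $u=\sum_{k\le s}x_k$ and $v=\sum_{k>s}x_k$, and take

$$h(x)=(u+v)_+-2u_++(u-v)_++\frac\Delta{s-1}(u-1)_+ .$$

For $v\ge0$, the first three terms sum to $(v-|u|)_+$. Let $y=0$, with loss $\min\{|\hat y-y|,1\}$. The first $s$ features all equal $-1$ under $p$ and $+1$ under $q$. Under both laws, the remaining features are the indicator vector of a uniform $J\in\{s+1,\dots,2s\}$. The masked loss is

$$\mathbf 1\{S\cap[s]=\emptyset,\ J\in S\}+\mathbf 1\{\text{the point is from }q\}\,\frac{\Delta\,(|S\cap[s]|-1)_+}{s-1}.$$

So the risk under $p$ is zero, and $r=\Delta$.

**Coupling.** Run the test under $(p,q)$ and under $(p,p)$ with the same values of $J$ and the same resampling indices. For any pair of windows, observed or resampled, let $\Upsilon$ be the total variation distance between their empirical laws of $J$.

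For $k>s$, the statistic $\hat d^k$ is the same in both runs. For $k\le s$, it equals $\Upsilon$ without drift, and lies between $\Upsilon$ and $\max\{\Upsilon,\Delta/(s-1)\}$ with drift. Thus drift can only raise the thresholds. If the observed windows have $\Upsilon\ge\Delta/(s-1)$, drift leaves every observed statistic unchanged. An alarm with drift then implies an alarm without it. It suffices to show that $\mathbb P(\Upsilon<\Delta/(s-1))\le24/s$.

**Windows with $n<s$.** A nonzero $\Upsilon$ is at least $1/n\ge\Delta/(s-1)$. Also, $\mathbb P(\Upsilon=0)\le n!/s^n\le1/s$.

**Windows with $n\ge s$.** Let $X_j$ be the difference between the two counts of the value $j$. Its variance is $\sigma^2=2n(s-1)/s^2\ge n/s\ge1$, and $\mathbb EX_j^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X_j|\ge\sigma/2$. Hence

$$\mathbb E\Upsilon=\frac1{2n}\sum_j\mathbb E|X_j|\ge\frac14\sqrt{\frac sn}.$$

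Each of the $2n$ points changes $\Upsilon$ by at most $1/n$. By McDiarmid's inequality, $\Upsilon\ge\frac18\sqrt{s/n}$ except with probability $e^{-s/64}\le24/s$. The assumed bound on $n$ gives $\frac18\sqrt{s/n}\ge\Delta/(s-1)$. $\blacksquare$
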